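\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\tc}{\tilde\chi}
\newcommand{\gs}{\gamma_*}
\newcommand{\hs}{\hat\sigma}
\newcommand{\Kp}{K_{\Delta p}}
\newcommand{\Kv}{K_{\Delta v}}

\title{An Exact Delay-Independent Threshold for Disturbance String Stability\\ of a Platoon Using Macroscopic Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The mesoscopic controller of Mirabilio, Iovine, De Santis, Di Benedetto and Pola is studied for a platoon of identical double integrators without saturation. Its two macroscopic signals may arrive with two constant delays, common to all vehicles. The platoon is proved to be Disturbance String Stable for every pair of delays if and only if an explicit gain $\gs$ is less than one. Convergence is then exponential, uniformly in the number $N$ of followers. For $\gs>1$, the amplification under worst-case delays and disturbances is $N^{(\gs^2-1)/2+o(1)}$. The condition $\gs<1$ is strictly weaker than the known small-gain condition based on Input-to-State Stability (ISS). Without delays, it is still exact for Disturbance String Stability when only one macroscopic signal is used, and it is always within a factor $(1+\sqrt5)/2$ of a necessary condition.
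\end{abstract}

\section{Introduction}

Communication among vehicles, and between vehicles and the road infrastructure, lets a cruise controller react to traffic far ahead. The same links can also carry perturbations down the platoon. String Stability \cite{SH} asks that the effect of initial errors be bounded independently of the platoon length, and Disturbance String Stability \cite{BJ} asks the same of persistent inputs.

Mirabilio et al.\ \cite{M20} proposed a \emph{mesoscopic} controller in which each vehicle receives two aggregates of the traffic ahead: the signed standard deviations of the distances and of the speed differences. They proved Asymptotic String Stability when an ISS gain $\tilde\gamma$, from the predecessors to a follower, is less than one. The argument was extended to a class of controllers in \cite{M21}. Later mesoscopic designs cover disturbances \cite{M22} and sampled data \cite{IMT,MI}, and scalability conditions for general delayed networks are given in \cite{XRM}. These works provide sufficient conditions. To our knowledge, no necessary condition is known for the controller of \cite{M20}, so it has not been clear how much weight the macroscopic information can be given.

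We address this question for the model and controller of \cite{M20}. We add bounded disturbances, and a constant delay on each of the two macroscopic signals; communication delays are named as future work in \cite{M20}. If $A,B\ge0$ are the weights of the two signals and $-\lambda_1,-\lambda_2$ are the poles of the filter that processes them, the relevant quantity is
\begin{equation}\label{eq:gs}
\gs=\max_{\omega\ge0}\frac{A+B\omega}{\sqrt{(\lambda_1^2+\omega^2)(\lambda_2^2+\omega^2)}}.
\end{equation}
It does not involve the microscopic feedback gains. Theorem~\ref{thm:1} shows that $\gs<1$ is necessary and sufficient for Disturbance String Stability under all pairs of delays, and gives the exact worst-case growth exponent beyond the threshold. With zero delays and disturbances, it strengthens the conclusion of \cite[Theorem~1]{M20} to exponential decay uniform in $N$. It also weakens the hypothesis: every ISS gain $\tilde\gamma$ exceeds $\gs$, by a factor that can be arbitrarily large (Proposition~\ref{prop:1}).

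Theorem~\ref{thm:2} concerns necessity without delays. It gives the exact region of Disturbance String Stability when $AB=0$, and the exact region of Asymptotic String Stability when $B=0$. When $AB>0$, we locate the delay-free limit of Disturbance String Stability only up to a factor $(1+\sqrt5)/2$.

Some of our tools are classical. Frequency tests are standard for linear platoons \cite{SPH,PWN} and for delay-independent stability of linear systems \cite{CL}, where delays are likewise used to align phases. Storage functions obtained by spectral factorization come from dissipativity theory \cite{W}. Here the coupling is discontinuous and involves all predecessors, and two further observations are needed. For sufficiency, a variance is bounded by an \emph{average} of squares, so the induction along the platoon used in \cite{BJ,M20} can be run on energies instead of peaks. For necessity, the coupling acts linearly on errors that alternate in sign and share one time profile.

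Sections~\ref{s:model} and~\ref{s:tools} set up the model and the macroscopic signals. Section~\ref{s:law} states the results, Section~\ref{s:num} evaluates them on the parameters of \cite{M20}, and Section~\ref{s:concl} lists what remains open. All proofs are in the Appendix.

\medskip\noindent\textbf{Notation -} We write $|\cdot|$ for the Euclidean norm, $\jmath$ for the imaginary unit, $\partial=d/dt$, and $s_+=\max\{s,0\}$. Convolution on $[0,\infty)$ is denoted by $*$, and $\operatorname{sign}(0)=0$. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ are as in \cite{K}.

\section{Modeling and String Stability definitions}\label{s:model}

\subsection{Platoon modeling}

Vehicles $i=0,\dots,N$, with $N\ge1$, obey
\[
\dot p_i=v_i,\qquad \dot v_i=u_i+d_i,
\]
where $u_i$ is the control and $d_i$ is a bounded measurable disturbance. We set $\|d\|=\max_i\sup_{t\ge0}|d_i(t)|$. A virtual leader $i=-1$ moves at constant speed, with $u_{-1}=d_{-1}=0$. For a desired distance $\Delta\bar p>0$, the spacing error $x_i=p_i-p_{i-1}+\Delta\bar p$ satisfies
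\begin{equation}\label{eq:x}
\ddot x_i=u_i-u_{i-1}+w_i,\qquad w_i=d_i-d_{i-1}.
\end{equation}
As in the stability analysis of \cite{M20}, speeds and accelerations are not saturated. That paper also assumes $x_0\equiv0$. Our upper bounds do not need this convention, and all our unstable solutions respect it.

\subsection{String Stability definitions}

The controller of vehicle $i$ has a state $(\rho_{1,i},\rho_{2,i})$ and uses information with constant delays $\tau_p,\tau_v\ge0$. Put $\tau=\max\{\tau_p,\tau_v\}$ and
\[
\tc_i=(x_i,\dot x_i,\rho_{1,i},\rho_{2,i}),\qquad
H=\max_{0\le i\le N}\ \sup_{-\tau\le t\le0}|\tc_i(t)|,
\]
where the initial data are continuous on $[-\tau,0]$. The closed loop is denoted by $P_{cl}$.

\begin{definition}[\cite{SH,M20}]\label{def:1}
Let $d=0$. For given delays, $P_{cl}$ is \emph{String Stable} if for every $\epsilon>0$ there is $\delta>0$, independent of $N$, such that $H<\delta$ implies $\max_i|\tc_i(t)|<\epsilon$ for all $t\ge0$. It is \emph{Asymptotically String Stable} if, in addition, $\tc_i(t)\to0$ for all $N$ and $i$. It is \emph{String Stable uniformly in the delays} if $\delta$ can also be chosen independently of $(\tau_p,\tau_v)$.
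\end{definition}

\begin{definition}[\cite{BJ}]\label{def:2}
For given delays, $P_{cl}$ is \emph{Disturbance String Stable} if there are $\beta\in\mathcal{KL}$, $\kappa\in\mathcal K_\infty$ and $\bar c>0$, independent of $N$, such that $H<\bar c$ and $\|d\|<\bar c$ imply
\[
\max_i|\tc_i(t)|\le\beta(H,t)+\kappa(\|d\|),\qquad t\ge0.
\]
\end{definition}

\section{Control tools}\label{s:tools}

\subsection{Spacing policy}

The policy of \cite{M20} asks $p_i-p_{i-1}$ to track $-\Delta\bar p-\rho_{1,i}$. We write
\[
y_i=\rho_{1,i},\qquad e_i=x_i+y_i
\]
for the macroscopic correction and the tracking error.

\subsection{Macroscopic information}

For a real sequence $z=(z_0,z_1,\dots)$ define
\[
\mu_i(z)=\frac1{i+1}\sum_{j=0}^iz_j,\qquad
\sigma_i(z)=\Big(\frac1{i+1}\sum_{j=0}^i(z_j-\mu_i(z))^2\Big)^{1/2},\qquad
\Psi_i(z)=\operatorname{sign}(\mu_i(z))\,\sigma_i(z),
\]
and $\Psi_{-1}=0$. These functions satisfy
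\begin{equation}\label{eq:Psi}
\Psi_i(\alpha z)=\alpha\Psi_i(z)\quad(\alpha\in\mathbb R),\qquad
\Psi_i(z)^2\le\frac1{i+1}\sum_{j=0}^iz_j^2.
\end{equation}
The signals of \cite{M20} are $\psi^i_{\Delta p}=\gamma_{\Delta p}\Psi_i(x)$ and $\psi^i_{\Delta v}=\gamma_{\Delta v}\Psi_i(\dot x)$, with $\gamma_{\Delta p},\gamma_{\Delta v}>0$. They are weighted by $a,b\ge0$. We set $A=a\gamma_{\Delta p}$ and $B=b\gamma_{\Delta v}$, and exclude the uncoupled case $A=B=0$. Vehicle $i$ forms
\begin{equation}\label{eq:m}
m_i(t)=A\,\Psi_{i-1}\big(x(t-\tau_p)\big)+B\,\Psi_{i-1}\big(\dot x(t-\tau_v)\big)
\end{equation}
and filters it by
\begin{equation}\label{eq:rho}
\dot\rho_{1,i}=-\lambda_1\rho_{1,i}+\rho_{2,i},\qquad
\dot\rho_{2,i}=-\lambda_2\rho_{2,i}+m_i,\qquad \lambda_1,\lambda_2>0.
\end{equation}
Only the macroscopic signals are delayed.

\section{Mesoscopic control law}\label{s:law}

\subsection{Control strategy and closed loop}

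With gains $\Kp,\Kv>0$, the control law of \cite{M20} is
\begin{equation}\label{eq:u}
u_i=u_{i-1}-e_i-\Kp\dot e_i-\Kv(\dot e_i+\Kp e_i)
-\big[\lambda_1(\lambda_1\rho_{1,i}-\rho_{2,i})-\lambda_2\rho_{2,i}+m_i\big].
\end{equation}
For $\tau=0$ and $d=0$, equations \eqref{eq:x} and \eqref{eq:m}--\eqref{eq:u} are the closed loop of \cite{M20}, which is also the variable spacing design of \cite{M21}. Put
\[
c=\lambda_1+\lambda_2,\quad k=\lambda_1\lambda_2,\quad
D(s)=s^2+cs+k,\quad E(s)=s^2+(\Kp+\Kv)s+1+\Kp\Kv .
\]
The bracket in \eqref{eq:u} equals $\ddot y_i$. Hence $P_{cl}$ is equivalent to
\begin{equation}\label{eq:cl}
E(\partial)e_i=w_i,\qquad D(\partial)y_i=m_i,\qquad x_i=e_i-y_i,
\end{equation}
and $(e_i,\dot e_i,y_i,\dot y_i)$ is an invertible linear function of $\tc_i$. Both $D$ and $E$ are Hurwitz.

Each subsystem is linear and is driven by a locally bounded measurable function of its predecessors. By induction on $i$, Carath\'eodory solutions exist for all $t\ge0$ and are unique. By \eqref{eq:Psi}, scaling the initial data and $d$ scales the solution. In particular, String Stability is equivalent to a bound $|\tc_i(t)|\le CH$ with $C$ independent of $N$.

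\subsection{String Stability analysis}

Throughout, $\Kp,\Kv,\lambda_1,\lambda_2>0$ are arbitrary. Note that $\gs=\max_{\omega\ge0}(A+B\omega)/|D(\jmath\omega)|$. We fix a maximizer $\omega_*$, which is zero if $B=0$ and positive if $B>0$.

The first lemma shows that a single quadratic form accounts for both macroscopic signals with no loss in the gain.

\begin{lemma}\label{lem:1}
There is a form $Q(r,s)=q_pr^2+q_vs^2$, with $q_p,q_v\ge0$, that has the following two properties. First,
\begin{equation}\label{eq:Q}
(A|r|+B|s|)^2\le Q(r,s),\qquad r,s\in\mathbb R.
\end{equation}
Second, for every $\Gamma_0>\gs^2$ there are a positive definite quadratic form $W$ and constants $\eta,C_0>0$ such that, along \eqref{eq:cl}, $W_i=W(\tc_i)$ satisfies almost everywhere
\begin{equation}\label{eq:diss}
\dot W_i\le-\eta W_i-Q(x_i,\dot x_i)+\Gamma_0m_i^2+C_0w_i^2 .
\end{equation}
\end{lemma}

The next two lemmas give upper and lower bounds for the whole platoon.

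\begin{lemma}\label{lem:2}
Let $\Gamma>\gs^2$ and $\Gamma\ne1$. There are $C,\nu>0$, depending only on $\Gamma$ and the controller parameters, such that for all $N$, delays, initial data and disturbances,
\[
\max_i|\tc_i(t)|\le C\,N^{(\Gamma-1)_+/2}\Big(e^{-\nu t/(1+\tau)}H+\|d\|\Big),\qquad t\ge0.
\]
\end{lemma}

\begin{lemma}\label{lem:3}
Suppose that the delays, a frequency $\omega\ge0$ and a real number $\gamma>0$ satisfy
\begin{equation}\label{eq:phase}
Ae^{-\jmath\omega\tau_p}+\jmath\omega Be^{-\jmath\omega\tau_v}=\gamma D(\jmath\omega).
\end{equation}
Then for every $N$ there is a periodic solution with $\|d\|=|E(\jmath\omega)|$ and $x_N(t)=(-1)^Nr_N\cos\omega t$, where $r_N\ge1$. If $\gamma\ge1$, then $r_N\to\infty$ and $P_{cl}$ is not Disturbance String Stable. If $\gamma>1$, then $\inf_N r_NN^{-(\gamma^2-1)/2}>0$.
\end{lemma}

Let $\mathcal G_N$ be the supremum of $\limsup_{t\to\infty}\max_i|\tc_i(t)|$ over all delays, all initial data and all $\|d\|\le1$. The main result is the following.

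\begin{theorem}\label{thm:1}
$P_{cl}$ is Disturbance String Stable for every pair of constant delays $\tau_p,\tau_v\ge0$ if and only if $\gs<1$. More precisely:
\begin{enumerate}
\item[(i)] If $\gs<1$, there are $C,\nu>0$, independent of $N$ and of the delays, such that every solution satisfies
\begin{equation}\label{eq:main}
\max_i|\tc_i(t)|\le C\Big(e^{-\nu t/(1+\tau)}H+\|d\|\Big),\qquad t\ge0.
\end{equation}
In particular, $P_{cl}$ is Asymptotically String Stable for all delays, and String Stable uniformly in the delays.
\item[(ii)] If $\gs\ge1$, there is a pair of delays for which $P_{cl}$ is not Disturbance String Stable.
\item[(iii)] If $\gs>1$, then $P_{cl}$ is not String Stable uniformly in the delays.
\item[(iv)] For every value of $\gs$,
\[
\lim_{N\to\infty}\frac{\log\mathcal G_N}{\log N}=\frac{(\gs^2-1)_+}{2}.
\]
\end{enumerate}
\end{theorem}

Removing the delays can enlarge the region of Disturbance String Stability only by a bounded factor.

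\begin{theorem}\label{thm:2}
Let $\tau_p=\tau_v=0$ and
\[
g=\max\Big\{\frac{A}{\lambda_1\lambda_2},\ \frac{B}{\lambda_1+\lambda_2}\Big\}.
\]
\begin{enumerate}
\item[(i)] For Disturbance String Stability, $\gs<1$ is sufficient and $g<1$ is necessary. Moreover, $g\le\gs\le\frac{1+\sqrt5}2\,g$.
\item[(ii)] If $AB=0$, then $g=\gs$, so $P_{cl}$ is Disturbance String Stable if and only if $g<1$.
\item[(iii)] If $B=0$, then $P_{cl}$ is Asymptotically String Stable if and only if $A\le\lambda_1\lambda_2$.
\end{enumerate}
\end{theorem}

As in \cite[Definition~1]{M20}, the controller state is among the perturbed variables in Definition~\ref{def:1}. If $|\Kp-\Kv|\ge2$, our proof of (iii) also applies under the initialization $\rho_{1,i}(0)=\rho_{2,i}(0)=0$ used in that paper.

We now compare with \cite{M20,M21}, where $\tau=0$ and $d=0$. There, the states of the predecessors are treated as inputs of subsystem $i$, and one requires
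\begin{equation}\label{eq:iss}
|\tc_i(t)|\le\beta(|\tc_i(0)|,t)+\tilde\gamma\max_{j<i}\sup_{[0,t]}|\tc_j|
\end{equation}
with $\beta\in\mathcal{KL}$ and $\tilde\gamma<1$. No choice of ISS Lyapunov function recovers our condition in this way.

\begin{proposition}\label{prop:1}
Suppose that \eqref{eq:iss} holds for every $i$ and all bounded continuous $\mathbb R^4$-valued inputs $\tc_0,\dots,\tc_{i-1}$. Then
\[
\tilde\gamma>\gs\qquad\text{and}\qquad
\tilde\gamma\ge\frac{\sqrt{(A^2+B^2)(2+\lambda_1^2)}}{\lambda_1\lambda_2}.
\]
In particular, $\tilde\gamma/\gs\ge\sqrt{2+\lambda_1^2}$ when $B=0$.
\end{proposition}

\begin{remark}
The closed formula for $\tilde\gamma$ in the appendix of \cite{M20} is not always a valid gain, because it bounds quadratic forms by the eigenvalues of nonsymmetric triangular matrices. Take $\Kp=1$, $\Kv=3$, $\lambda_1=1.5$, $\lambda_2=0.1$, $A=0.3$, $B=0$, and the value $\Upsilon=0.9$ for the auxiliary constant of \cite{M20}. The formula gives $1/6$. However, $A>\lambda_1\lambda_2$, so the platoon is not String Stable, even with zero initial controller states. Theorem~1 of \cite{M20}, read with a valid gain, is unaffected.
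\end{remark}

\section{Numerical example}\label{s:num}

For $\lambda_1=\lambda_2=\lambda$, the maximum in \eqref{eq:gs} is explicit:
\[
\gs=\frac{A+\sqrt{A^2+\lambda^2B^2}}{2\lambda^2},\qquad
\gs<1\iff A+\frac{B^2}4<\lambda^2 .
\]
The simulations of \cite{M20} use $\lambda=1.5$, $A=0.1$ and $B=0.5$, with a reported $\tilde\gamma=0.5$. For these values $\gs\approx0.190$ and $g=1/6$, while every gain as in Proposition~\ref{prop:1} exceeds $0.467$. If both weights are multiplied by a common factor, the formulas above give the following limits on that factor.

\begin{center}
\begin{tabular}{|l|c|}\hline
Criterion & Limit on the factor\\\hline
Gain reported in \cite{M20} & $2$\\
Best possible ISS gain & less than $2.15$\\
Theorem~\ref{thm:1} (exact over all delays) & $\approx5.25$\\
Theorem~\ref{thm:2}(i) (necessary without delays) & $6$\\\hline
\end{tabular}
\end{center}

\section{Conclusions}\label{s:concl}

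For the unsaturated platoon of \cite{M20}, the number $\gs$ decides Disturbance String Stability under arbitrary constant delays of the two macroscopic signals. It also determines the worst-case growth exponent when that property fails. Two delay-free questions remain open: the exact region of Disturbance String Stability when $AB>0$, and a necessary condition for String Stability without disturbances when $B>0$.

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem:1}}

\emph{Step 1: the form $Q$.} We find $q_p,q_v$ satisfying \eqref{eq:Q} and
\begin{equation}\label{eq:sep}
q_p+q_v\xi\le\gs^2(\lambda_1^2+\xi)(\lambda_2^2+\xi),\qquad \xi\ge0.
\end{equation}
If $AB=0$, take $q_p=A^2$ and $q_v=B^2$. Otherwise $\omega_*>0$, and we take
\[
q_p=A(A+B\omega_*),\qquad q_v=B(A+B\omega_*)/\omega_* .
\]
Since $A^2/q_p+B^2/q_v=1$, the Cauchy--Schwarz inequality gives \eqref{eq:Q}. The line $q_p+q_v\xi$ is tangent to $(A+B\sqrt\xi)^2$ at $\xi=\omega_*^2$. By \eqref{eq:gs}, the right side of \eqref{eq:sep} dominates $(A+B\sqrt\xi)^2$ and touches it at that point, so it has the same tangent there. It is convex in $\xi$, which proves \eqref{eq:sep}.

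\emph{Step 2: a storage function for the filter.} We drop the index $i$. By \eqref{eq:sep}, the polynomial $\xi^2+c_1\xi+k_0^2$ is nonnegative on $[0,\infty)$, where
\[
c_1=c^2-2k-q_v/\gs^2,\qquad k_0=(k^2-q_p/\gs^2)^{1/2}\ge0.
\]
It follows that $c_1+2k_0\ge0$: evaluate at $\xi=k_0$ if $k_0>0$, and divide by $\xi$ and let $\xi\downarrow0$ if $k_0=0$. Set $c_0=(c_1+2k_0)^{1/2}$. We have the identity
\[
(\ddot y+c\dot y+ky)^2=\ddot y^2+(c^2-2k)\dot y^2+k^2y^2+\partial\big(c\dot y^2+2ky\dot y+cky^2\big).
\]
Subtract from it the same identity with $(c_0,k_0)$ in place of $(c,k)$. For
\[
V=\gs^2\big[(c-c_0)\dot y^2+2(k-k_0)y\dot y+(ck-c_0k_0)y^2\big]
\]
and $D(\partial)y=m$, this yields
\[
\dot V=\gs^2m^2-Q(y,\dot y)-\gs^2(\ddot y+c_0\dot y+k_0y)^2\le\gs^2m^2-Q(y,\dot y).
\]
Along every solution with $m=0$, $V$ is nonincreasing and tends to zero. Hence $V$ is positive semidefinite.

\emph{Step 3: the full state.} Let $Y=(y,\dot y)$ and $Z=(e,\dot e)$. Since $D$ and $E$ are Hurwitz, there are positive definite quadratic forms $U_1(Y)$, $U_2(Z)$ and $C_1>0$ with
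\[
\dot U_1\le-|Y|^2+C_1m^2,\qquad \dot U_2\le-|Z|^2+C_1w^2 .
\]
Put $\varepsilon=(\Gamma_0-\gs^2)/C_1$. By Young's inequality, there is $C_2>0$ with
\[
Q(x,\dot x)=Q(Z-Y)\le Q(Y)+\tfrac\varepsilon2|Y|^2+C_2|Z|^2.
\]
The form $W=V+\varepsilon U_1+(C_2+1)U_2$ is positive definite and satisfies
\[
\dot W\le-\tfrac\varepsilon2|Y|^2-|Z|^2-Q(x,\dot x)+\Gamma_0m^2+C_1(C_2+1)w^2 .
\]
This gives \eqref{eq:diss} for small $\eta>0$. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:2}}

Apply Lemma~\ref{lem:1} with some $\Gamma_0\in(\gs^2,\Gamma)$, and let $\theta=\Gamma_0/\Gamma<1$.

\emph{Step 1: a weight adapted to the delays.} Fix $T\ge0$, put $T_{l,n}=T-l\tau_p-n\tau_v$, and define
\[
\phi(t)=\sum_{l,n\ge0}\theta^{l+n}e^{-\eta(T_{l,n}-t)}\mathbf 1_{\{t\le T_{l,n}\}} .
\]
This function is bounded and vanishes for $t>T$. Shifting a summation index gives
\begin{equation}\label{eq:shift}
\phi(t+\tau_p)\le\phi(t)/\theta,\qquad \phi(t+\tau_v)\le\phi(t)/\theta .
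\end{equation}
Choose $\nu_0\in(0,\eta/2]$ with $\theta e^{\nu_0}<1$. Set $\alpha=\nu_0/(1+\tau)$ and $M=(1-\theta e^{\nu_0})^{-2}$. Since $\alpha\tau\le\nu_0$, we have $\sum_{l,n}\theta^{l+n}e^{\alpha(T-T_{l,n})}\le M$. Since $\alpha\le\eta/2$, this implies $\int_{\mathbb R}e^{\alpha(T-t)}\phi(t)\,dt\le2M/\eta$. These two bounds give
\begin{equation}\label{eq:phi}
\phi(0)\le Me^{-\alpha T},\qquad
\int_0^\infty\phi\le\frac{2M}\eta,\qquad
\int_0^\tau\phi\le\frac{2Me^{\nu_0}}\eta\,e^{-\alpha T}.
\end{equation}

\emph{Step 2: an energy recursion.} Let
\[
J_i=\int_0^\infty\phi\,Q(x_i,\dot x_i)\,dt,\qquad
\bar J_i=\frac1{i+1}\sum_{j=0}^iJ_j,\qquad \bar J_{-1}=0.
\]
For each $(l,n)$ with $T_{l,n}\ge0$, multiply \eqref{eq:diss} by $\theta^{l+n}e^{-\eta(T_{l,n}-t)}$ and integrate over $[0,T_{l,n}]$. Sum the results and discard the nonnegative terms $W_i(T_{l,n})$ with $(l,n)\ne(0,0)$. We obtain
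\begin{equation}\label{eq:sum}
W_i(T)+J_i\le\phi(0)W_i(0)+\int_0^\infty\phi\,(\Gamma_0m_i^2+C_0w_i^2)\,dt .
\end{equation}
Here $m_0=0$. For $i\ge1$, \eqref{eq:Psi} and \eqref{eq:Q} give
\[
m_i(t)^2\le\frac1i\sum_{j<i}\big[q_p\,x_j(t-\tau_p)^2+q_v\,\dot x_j(t-\tau_v)^2\big].
\]
Splitting the integral at $t=\tau_p$ and using \eqref{eq:shift},
\[
\int_0^\infty\phi(t)\,x_j(t-\tau_p)^2dt\le H^2\int_0^\tau\phi+\frac1\theta\int_0^\infty\phi\,x_j^2 .
\]
The same holds for $\dot x_j$ and $\tau_v$. Insert these bounds in \eqref{eq:sum}, together with \eqref{eq:phi} and $|w_i|\le2\|d\|$. The result is
\begin{equation}\label{eq:rec}
W_i(T)+J_i\le R+\Gamma\bar J_{i-1},\qquad R=C_3\big(e^{-\alpha T}H^2+\|d\|^2\big),
\end{equation}
where $C_3$ depends only on $\Gamma$ and the controller parameters.

\emph{Step 3: induction along the platoon.} If $\Gamma<1$, induction in \eqref{eq:rec} gives $W_i(T)+J_i\le R/(1-\Gamma)$ for all $i$.

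If $\Gamma>1$, put $P_i=\bar J_i+R/(\Gamma-1)$, so that $P_0\le\Gamma R/(\Gamma-1)$. For $i\ge1$, \eqref{eq:rec} gives $(i+1)\bar J_i\le(i+\Gamma)\bar J_{i-1}+R$, that is,
\[
P_i\le\Big(1+\frac{\Gamma-1}{i+1}\Big)P_{i-1}.
\]
Hence $P_i\le(i+1)^{\Gamma-1}P_0$. Therefore $W_0(T)\le R$ and, for $1\le i\le N$,
\[
W_i(T)\le\Gamma P_{i-1}\le\frac{\Gamma^2}{\Gamma-1}\,N^{\Gamma-1}R.
\]
In both cases, positive definiteness of $W$ proves the lemma with $\nu=\nu_0/2$. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:3}}

We first evaluate the macroscopic functions on alternating sequences. Call a finite or infinite sequence $r$ \emph{admissible} if $r_0=0$, $r$ is nondecreasing, and $r_j>r_{j-1}$ whenever $r_j>0$. For $z_j=(-1)^jr_j$, write $\hs_j=\hs_j(r)=\sigma_j(z)$, and set $\hs_{-1}=0$.

\begin{lemma}\label{lem:4}
Let $r$ be admissible. Then:
\begin{enumerate}
\item[(a)] $\Psi_j(z)=(-1)^j\hs_j$;
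\item[(b)] $(j+1)\hs_j^2\ge j\hs_{j-1}^2+\frac j{j+1}r_j^2$ for $j\ge1$;
\item[(c)] $\hs_j=0$ if $r_j=0$, and $\hs_j>\hs_{j-1}$ if $r_j>0$;
\item[(d)] if $r_j\to r_\infty<\infty$, then $\hs_j\to r_\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
The numbers $S_j=(-1)^j\sum_{l\le j}z_l$ satisfy $S_0=0$ and $S_j=r_j-S_{j-1}$. By induction, $0\le S_j\le r_j$. If $r_j>0$, then $S_j\ge r_j-r_{j-1}>0$. If $r_j=0$, then $z_0=\dots=z_j=0$. This proves (a) and the first part of (c).

Part (b) follows from the update formula
\[
(j+1)\hs_j^2=j\hs_{j-1}^2+\tfrac j{j+1}\big(z_j-\mu_{j-1}(z)\big)^2
\]
and from $|z_j-\mu_{j-1}(z)|=r_j+S_{j-1}/j\ge r_j$.

If $r_j>0$, then $r_0=0$ gives $\hs_{j-1}^2\le\frac{j-1}jr_j^2<\frac j{j+1}r_j^2$. Together with (b), this completes (c).

Finally, in case (d) we have $|\mu_j(z)|\le r_j/(j+1)\to0$, and the averages of $r_0^2,\dots,r_j^2$ tend to $r_\infty^2$.
\end{proof}

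Now define $r_0=0$ and $r_i=1+\gamma\hs_{i-1}(r)$ for $i\ge1$. By (c) and induction, $r$ is admissible. Set $x_0=y_0=e_0=0$ and, for $i\ge1$,
\[
x_i=(-1)^ir_i\cos\omega t,\qquad
y_i=(-1)^{i-1}\gamma\hs_{i-1}\cos\omega t,\qquad
e_i=(-1)^i\cos\omega t .
\]
Then $x_i=e_i-y_i$. By \eqref{eq:Psi}, (a) and \eqref{eq:phase},
\[
m_i=(-1)^{i-1}\hs_{i-1}\operatorname{Re}\big(\gamma D(\jmath\omega)e^{\jmath\omega t}\big)=D(\partial)y_i .
\]
Take $d_i=-E(\partial)\cos\omega t$ for odd $i\ge1$, and $d_i=0$ otherwise. Then $E(\partial)e_i=d_i-d_{i-1}$. Thus \eqref{eq:cl} holds, with $\|d\|=|E(\jmath\omega)|$.

Let $\gamma\ge1$. A finite limit of $r$ would satisfy $r_\infty=1+\gamma r_\infty$ by (d), which is impossible. So $r_N\to\infty$. Suppose that Definition~\ref{def:2} holds, and scale the periodic solution so that $\sup_t\max_i|\tc_i(t)|=\bar c/2$. The scaled disturbance tends to zero as $N\to\infty$. Letting $t\to\infty$ gives $\bar c/2\le\kappa(\|d\|)$ for all large $N$, a contradiction.

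Let $\gamma>1$. From (b) and $r_i\ge\gamma\hs_{i-1}$,
\[
\hs_i^2\ge\frac i{i+1}\Big(1+\frac{\gamma^2}{i+1}\Big)\hs_{i-1}^2,\qquad \hs_1=\tfrac12 .
\]
The logarithm of the factor is $(\gamma^2-1)/i+O(i^{-2})$. Summing over $i\ge2$ shows that $\hs_N^2N^{-(\gamma^2-1)}$ is bounded away from zero. Since $r_N=1+\gamma\hs_{N-1}$, the bound on $r_N$ follows. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:1}}

\emph{Part (i).} Apply Lemma~\ref{lem:2} with $\Gamma\in(\gs^2,1)$.

\emph{Parts (ii) and (iv).} Write $\omega=\omega_*$. Let $\tau_0=\pi/(2\omega)$ if $\omega>0$, and $\tau_0=0$ otherwise. Choose $\tau_p\ge0$ with $e^{-\jmath\omega\tau_p}=D(\jmath\omega)/|D(\jmath\omega)|$, and put $\tau_v=\tau_p+\tau_0$. The left side of \eqref{eq:phase} is then
\[
e^{-\jmath\omega\tau_p}(A+B\omega)=\gs D(\jmath\omega).
\]
Lemma~\ref{lem:3} gives (ii). It also gives $\mathcal G_N\ge r_N/|E(\jmath\omega)|$, which is the lower bound in (iv). The upper bound follows from Lemma~\ref{lem:2} by letting $\Gamma\downarrow\gs^2$.

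\emph{Part (iii).} We construct an undisturbed solution made of $n+1$ pulses that are disjoint in time. Keep $\omega$ and $\tau_0$ as above. Fix an integer $n\ge1$ and a length $\ell>0$, and set
\[
\tau_p=\ell+n\tau_0,\qquad \tau_v=\tau_p+\tau_0,\qquad
(\mathcal Lf)(t)=Af(t-\tau_p)+B\dot f(t-\tau_v).
\]
Let $\zeta$ be a fixed smooth function with compact support in $(-1,0)$ and $\max|\zeta|=1$. Define
\[
f(t)=\zeta(t/\ell)\cos\omega t,\qquad f_l=\mathcal L^lD(\partial)^{n-l}f\quad(0\le l\le n).
\]
Then $D(\partial)f_{l+1}=\mathcal Lf_l$ for $l<n$. The function $f_l$ is supported in $I_l=(l\tau_p-\ell,\ l\tau_v)$, and $\mathcal Lf_n$ is supported in $I_{n+1}$. By the choice of $\tau_p$, the intervals $I_0,\dots,I_{n+1}$ are disjoint and in increasing order.

Let $r^0_i=i/(i+1)$ and $r^{l+1}_i=\hs_{i-1}(r^l)$. By Lemma~\ref{lem:4}(c) and (d), each $r^l$ is admissible and tends to $1$. On $[-\tau,n\tau_v]$ put
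\[
x_i=(-1)^i\sum_{l=0}^nr_i^lf_l,\qquad y_i=(-1)^{i-1}\sum_{l=1}^nr_i^lf_l .
\]
For $t\le0$ the controller states vanish, and for $t\ge0$ we have $e_i=x_i+y_i=0$. At most one pulse is active at any time. Hence \eqref{eq:Psi} and Lemma~\ref{lem:4}(a) give, on $[0,n\tau_v]$,
\[
m_i=(-1)^{i-1}\sum_{l=0}^{n-1}\hs_{i-1}(r^l)\,\mathcal Lf_l=D(\partial)y_i .
\]
This is therefore the solution of \eqref{eq:cl} on $[0,n\tau_v]$ for these initial data and $d=0$.

Keep $n$ fixed and let $\ell\to\infty$. Derivatives of $\zeta(t/\ell)$, and its increments over bounded shifts, are $O(1/\ell)$. Also $B\,\partial\cos\omega(t-\tau_0)=B\omega\cos\omega t$. Thus, uniformly in $t$ and $N$,
\begin{gather*}
H\le\sup\big(|f_0|+|\dot f_0|\big)\le(1+\omega)|D(\jmath\omega)|^n+O(1/\ell),\\
f_n(t+n\tau_p)=(A+B\omega)^n\zeta(t/\ell)\cos\omega t+O(1/\ell).
\end{gather*}
Since $r^n_N\to1$, for large $\ell$ and $N$ we get
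\[
\sup_{t\ge0}|x_N(t)|\ge\frac{\gs^{\,n}}{2(1+\omega)}\,H>0 .
\]
Here $n$ is arbitrary and $\gs>1$. By scaling, no $\delta$ in Definition~\ref{def:1} works for all $N$ and all delays. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:2}}

\emph{Part (i).} Sufficiency is Theorem~\ref{thm:1}(i). For necessity, by Lemma~\ref{lem:3} it is enough to verify \eqref{eq:phase} with zero delays and $\gamma=g$. If $A/k\ge B/c$, take $\omega=0$. Otherwise take $\omega^2=k-Ac/B>0$, for which $D(\jmath\omega)=(c/B)(A+\jmath\omega B)$.

Evaluating the ratio in \eqref{eq:gs} at $\omega=0$ and $\omega=\sqrt k$ gives $g\le\gs$. For the reverse bound, let $v=c\omega/(2k)$. Then
\[
A+B\omega\le gk(1+2v),\qquad |D(\jmath\omega)|^2=k^2\big[(1-\omega^2/k)^2+4v^2\big],
\]
and $\omega^2/k\le v^2$ because $c^2\ge4k$. If $v\le1$, then $|D(\jmath\omega)|\ge k(1+v^2)$, so the ratio is at most
\[
g\,\frac{1+2v}{1+v^2}\le\frac{1+\sqrt5}2\,g.
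\]
If $v\ge1$, then $|D(\jmath\omega)|\ge2kv$, so the ratio is at most $3g/2$.

\emph{Part (ii).} Since $|D(\jmath\omega)|\ge\max\{k,c\omega\}$, we have $\gs\le g$ when $AB=0$.

\emph{Part (iii), sufficiency.} Let $B=0$ and $d=0$. Let $h=e^{-\lambda_1t}*e^{-\lambda_2t}$ be the impulse response of $1/D$, which is positive for $t>0$. By \eqref{eq:cl},
\begin{equation}\label{eq:volt}
x_i=F_i-A\,h*\Psi_{i-1}(x),
\end{equation}
where the free response satisfies $|F_i(t)|\le F(t):=CHe^{-\alpha t}$, with $C,\alpha>0$ independent of $i$ and $N$. By \eqref{eq:Psi}, the continuous function $X=\max_i|x_i|$ satisfies $X\le F+Ah*X$. Iterating this Volterra inequality gives
\[
X\le F+h_A*F,\qquad h_A=\sum_{n\ge1}(Ah)^{*n}.
\]
The Laplace transform of $h_A$ is $A/(s^2+cs+k-A)$. If $A\le k$, its poles are real and nonpositive with sum $-c$, so $0\le h_A\le2A/c$. Hence
\[
X\le CH\Big(1+\frac{2A}{c\alpha}\Big).
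\]
Since $|m_i|\le AX$ and $D,E$ are Hurwitz, $|\tc_i(t)|$ is bounded by a multiple of $H$ that does not depend on $N$. Convergence to zero for each $N$ follows from Lemma~\ref{lem:2}.

\emph{Part (iii), necessity.} Let $A>k$, and keep vehicle $0$ at equilibrium. For $i\ge1$ choose
\[
e_i(0)=\dot e_i(0)=y_i(0)=0,\qquad \dot y_i(0)=(-1)^{i-1}.
\]
Then $F_i=(-1)^if$ with $f=h$. If $|\Kp-\Kv|\ge2$, we may instead take zero controller states, $e_i(0)=0$ and $\dot e_i(0)=(-1)^i$. In that case $f$ is the impulse response of $1/E$, whose poles are real. In both cases $f(t)>0$ for $t>0$, and $H$ does not depend on $N$.

Define functions of time by $r_0=0$ and $r_i=f+A\,h*\hs_{i-1}(r)$ for $i\ge1$. By induction, using Lemma~\ref{lem:4}(c) and $h>0$,
\[
0=r_0(t)<r_1(t)<r_2(t)<\cdots\qquad\text{for all }t>0.
\]
By Lemma~\ref{lem:4}(a), $x_i=(-1)^ir_i$ solves \eqref{eq:volt}.

If $P_{cl}$ were String Stable, the $r_i$ would be uniformly bounded and would increase to a bounded function $r_\infty\ge0$. Lemma~\ref{lem:4}(d) and dominated convergence would give $r_\infty=f+Ah*r_\infty$. Taking Laplace transforms,
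\[
\Big(1-\frac A{D(s)}\Big)\int_0^\infty e^{-st}r_\infty(t)\,dt=\int_0^\infty e^{-st}f(t)\,dt>0,\qquad s>0.
\]
This is impossible for small $s$, because $A>k=D(0)$. \hfill$\square$

\subsection{Proof of Proposition \ref{prop:1}}

Let $R_0=\sqrt{A^2+B^2}$, $\omega\ge0$ and $\varepsilon\in(0,1)$. Drive subsystem $2$ by the inputs
\[
\tc_0=R_0^{-1}(A,B,0,0)\cos\omega t,\qquad \tc_1=-(1-2\varepsilon)\tc_0 ,
\]
whose norms are at most one. For $z=(1,-1+2\varepsilon)$ we have $\Psi_1(z)=1-\varepsilon$. Hence $m_2=(1-\varepsilon)R_0\cos\omega t$.

Consider the periodic response with $e_2=0$. In it, $y_2$ has amplitude $Y_0=(1-\varepsilon)R_0/|D(\jmath\omega)|$, and
\[
|\tc_2|^2=2y_2^2+\dot y_2^2+(\dot y_2+\lambda_1y_2)^2 .
\]
The time average of this quantity is $Y_0^2(1+\omega^2+\lambda_1^2/2)$ if $\omega>0$, and $Y_0^2(2+\lambda_1^2)$ if $\omega=0$. By \eqref{eq:iss} and periodicity, it is at most $\tilde\gamma^2$.

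Let $\varepsilon\downarrow0$. The case $\omega=0$ gives the second inequality of the proposition. For every $\omega\ge0$, the Cauchy--Schwarz inequality gives
\[
\tilde\gamma\ge\frac{R_0\sqrt{1+\omega^2+\lambda_1^2/2}}{|D(\jmath\omega)|}>\frac{A+B\omega}{|D(\jmath\omega)|}.
\]
Taking $\omega=\omega_*$ gives the first. The last claim follows because $\gs=A/k$ when $B=0$. \hfill$\square$

\end{document}
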